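# CONVERGENCE OF Q-LEARNING UNIFORMLY IN THE GRID AND THE OPTIMAL SIMULATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each sweep of off-line Q-Learning draws one transition at every state-decision pair of a grid. The joint law of these draws does not affect the limit on a fixed grid, and it is usually left unspecified. This paper shows that it decides whether the mesh and the number of sweeps can be sent to their limits independently. The double limit can fail with independent draws and with ordinary common random numbers, but one explicit simulator makes it hold for every compact Lipschitz problem. For states in $[0,1]^d$ and Lipschitz value functions, the best rate of any simulator not tuned to the rewards is determined up to constants. The usual factor $\sqrt{\log N}$ for $N$ pairs becomes $1$ for $d=1$, $\sqrt{\log\log N}$ for $d=2$ and $(\log N)^{1/2-1/d}$ for $d\ge3$. It stops growing once $\log N$ reaches the number of sweeps.

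**Keywords:** Q-Learning, discretization, common random numbers, coupling, maximization bias, convergence analysis.

## 1. INTRODUCTION

Watkins (1989) proved that Q-Learning converges on finite Markov decision problems, and Jiang, Gao, Wu and Cybenko (1999) carried this over to continuous states and decisions by discretization. Their Theorem 5 is written as a double limit in the number $k$ of iterations and the mesh. Its proof gives an iterated limit, because the number of iterations it requires depends on the grid.

Later work keeps this dependence. The grid is either fixed first (Kara *et al.*, 2023), or the resolution is tied to the sample size (Shah and Xie, 2018; Zhao and Lai, 2023). The sharp finite-time bounds of Wainwright (2019) and Li *et al.* (2024) are at least of order $\sqrt{\log N/k}$ on $N$ pairs. The growth in $N$ reflects the upward bias of a maximum of many noisy estimates (Thrun and Schwartz, 1993).

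Off-line learning uses a simulator, which is free to correlate its draws at different pairs. This paper asks whether that freedom can make the double limit true, and how much of the dependence on $N$ it can remove. A simulator is constructed for which the double limit holds almost surely under the assumptions of Jiang *et al.* On $[0,1]^d$ its sampling error is of order

$$\rho_d(k,N)=\frac1{\sqrt k}\times\begin{cases}1,&d=1,\\ \sqrt{\log 2\Lambda},&d=2,\\ \Lambda^{1/2-1/d},&d\ge3,\end{cases}\qquad \Lambda=\min\{k,\log N\},\tag{1}$$

where $N\ge3$, whatever the decision space is. A matching lower bound is proved for all simulators that are not tuned to the rewards and all deterministic learning rates.

The closest earlier work concerns policy evaluation from common seeds. Ng and Jordan (2000) showed that uniform convergence can fail for a badly chosen simulator. They and Jain and Varaiya (2006) gave sufficient conditions in terms of the complexity of the policy class and of the simulator. Representing all laws on one probability space goes back to Blackwell and Dubins (1983), and the alternating bisection used below is that of Ajtai *et al.* (1984). The optimization over simulators and the rate (1) appear to be new.

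## 2. STOCHASTIC CONTROL PROBLEMS AND OFF-LINE Q-LEARNING

The model is that of Jiang *et al.* (1999). At a pair $z=(x,u)$ with $x\in S$ and $u\in U(x)$, a noise $w$ is drawn from a density $p(w|z)$. The next state is $f(z,w)$, the reward is $g(z,w)\in[-\Re,\Re]$, and the discount factor is $\gamma\in(0,1)$. Write $\|z-z'\|=\|x-x'\|+\|u-u'\|$ and assume the following.

**B.1:** $S$, each $U(x)$ and $U=\bigcup_xU(x)$ are compact metric spaces. Each $u\in U(x)$ is within $F\|x-x'\|$ of $U(x')$.

**B.2:** For every $w$, the maps $f(\cdot,w)$ and $g(\cdot,w)$ are Lipschitz with constants $L$ and $M$.

**B.3:** $\int|p(w|z)-p(w|z')|\,dw\le O\|z-z'\|$.

Let $Q^*$ and $V^*$ be the optimal values. By the proof of Theorem 2 of Jiang *et al.*, a step of value iteration turns a Q-function with Lipschitz constant $A$ into one with constant at most $M+O\Re/(1-\gamma)+\gamma L(1+F)A$. Hence $Q^*$ and $V^*$ are uniformly continuous, and they are Lipschitz if $\gamma L(1+F)<1$.

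A *grid* consists of a finite Borel partition of $S$, a representative $[x]$ of the cell of each $x$, and a finite set $H\subset U$ meeting every $U([x])$. For $z=(x,u)$, the grid pair $[z]$ consists of $[x]$ and a point of $U([x])\cap H$ nearest to $u$. The *mesh* is $\delta=\sup_z\|z-[z]\|$.

Starting from $Q_0=0$, sweep $k$ updates every grid pair by

$$Q_k(z)=(1-\alpha_k)Q_{k-1}(z)+\alpha_k\big[r_k(z)+\gamma V_{k-1}(y_k(z))\big],\tag{2}$$

where $V_k(y)=\max_{u\in U([y])\cap H}Q_k([y],u)$. Off the grid, $Q_k(z)=Q_k([z])$. The error is

$$e_k=\sup_z|Q_k(z)-Q^*(z)|.$$

The learning rates $\alpha_k\in[0,1]$ are deterministic. The usual condition on them is

**A.1:** $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Let $P_z$ and $R_z$ be the laws of the next state and of the reward. A *simulator* is a random family $(r(z),y(z))_z$ with $r(z)\sim R_z$ and $y(z)\sim P_z$. Successive sweeps use independent copies of this family. Under A.1, all simulators give the same limit on a fixed grid. The double limit behaves differently.

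**Theorem 1:** There is a problem satisfying B.1-B.3, with one state, $U=[0,1]$ and scalar noise, that has the following property. Suppose the noises at different grid pairs are drawn independently, or are drawn by inverting their distribution functions at one common uniform number. Then, under A.1, for every sufficiently large $k$,

$$\lim_{\delta\to0}P\{e_k\ge 1/(2-2\gamma)\}=1.$$

**Proof:** Let $w$ be uniform on $[u,u+1]$ and let $g=1_{\mathcal E}(w)$, where $\mathcal E\subset\mathbb R$ is open and dense with measure at most $1/4$. Then B.1-B.3 hold with $O=2$, and $Q^*\le1/(4-4\gamma)$.

Call a grid decision lucky if its first $k$ rewards all equal one. With independent draws, the decisions are lucky independently, each with probability at least $(\min_u|\mathcal E\cap[u,u+1]|)^k>0$. With common numbers $\xi_t$, the noise is $u+\xi_t$, and every grid decision in the open dense set $\bigcap_{t\le k}(\mathcal E-\xi_t)$ is lucky. In both cases a lucky decision exists with probability tending to one as $\delta\to0$.

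On that event, induction gives $V_t=(1-\alpha_t)V_{t-1}+\alpha_t(1+\gamma V_{t-1})$ for $t\le k$. The solution of this recursion tends to $1/(1-\gamma)$. **Q.E.D.**

## 3. SIMULATION PROCEDURE

Choose Borel partitions $\mathcal C_0=\{S\},\mathcal C_1,\dots$ in which each $C\in\mathcal C_j$ splits into two cells $C0,C1\in\mathcal C_{j+1}$, possibly empty. By compactness this can be done so that the largest diameter $D_j$ in $\mathcal C_j$ tends to zero.

Let the seed $\xi$ be uniform on $[0,1)^d$, and put $i(j)=1+(j\bmod d)$. For a general $S$, take $d=1$. For the Euclidean cube $S=[0,1]^d$, halve the cells of $\mathcal C_j$ across axis $i(j)$, with $C0$ the lower half.

Given a probability measure $\mu$ on $S$, define half-open boxes $B_C$ of seeds. Start with $B_S=[0,1)^d$. For $C\in\mathcal C_j$, cut $B_C$ across axis $i(j)$ into a lower part $B_{C0}$ and an upper part $B_{C1}$, in the proportions

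$$q_C=\mu(C0)/\mu(C),\qquad 1-q_C.$$

If $\mu(C)=0$, the box is empty and $q_C=1/2$. Thus $B_C$ has volume $\mu(C)$.

Each seed selects a nested sequence of nonempty cells. Let $\Phi_\mu(\xi)$ be the common point of their closures. A continuous function is nearly constant on the closures of fine cells, so its integrals under $\mu$ and under the law of $\Phi_\mu(\xi)$ agree. Hence $\Phi_\mu(\xi)\sim\mu$.

The *bisection simulator* uses one seed for the whole sweep:

$$y_k(z)=\Phi_{P_z}(\xi_k),\qquad r_k(z)=\Phi_{R_z}(\xi_k^1).\tag{3}$$

Superscripts denote coordinates. The second map is the same construction on the interval $[-\Re,\Re]$.

On the cube, $\Phi_\mu$ has a useful expansion. For $C\in\mathcal C_j$ and $\xi\in B_C$, let $X_j(\xi)$ be the point whose relative position in $C$ equals that of $\xi$ in $B_C$. Then $X_0(\xi)=\xi$ and $\|X_j-\Phi_\mu\|\le D_j$.

Let $s\in[0,1)$ be the relative position of $\xi$ in $B_C$ along axis $i(j)$, and define

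$$\psi_C(\xi)=\begin{cases}s/q_C,&s<q_C,\\(1-s)/(1-q_C),&s\ge q_C,\end{cases}$$

with $\psi_C=0$ outside $B_C$. Passing from $X_j$ to $X_{j+1}$ replaces $s$ by $s/(2q_C)$ in the first case and by $1-(1-s)/(2-2q_C)$ in the second. The other coordinates do not move. Therefore

$$X_{j+1}^{i(j)}-X_j^{i(j)}=2^{-\lfloor j/d\rfloor}\sum_{C\in\mathcal C_j}a_C\psi_C,\qquad a_C=\tfrac12-q_C.\tag{4}$$

Besides symmetrization and Hoeffding's inequality, five known results will be used. Below, the $\sigma$'s are independent uniform signs. The positive constants $K$ and $c$ may change from line to line and depend only on $d$, unless stated otherwise.

**C.1** (Maurer, 2016): For a finite set of tuples $(y_1,\dots,y_k)$ of points of $\mathbb R^d$ and 1-Lipschitz functions $\varphi_t$,
$$E\max\sum_t\sigma_t\varphi_t(y_t)\le\sqrt2\,E\max\sum_{t,i}\sigma_{ti}y_t^i.$$

**C.2** (Giné and Guillou, 2001; Boucheron *et al.*, 2013, Chapters 11 and 13): Let $\eta$ be the empirical law of $k$ independent samples minus their common law. For a countable class of sets of VC dimension at most $v$, where $v\ge1$, each of probability at most $s\le1$,
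$$\Big(E\sup_A|\eta(A)|^2\Big)^{1/2}\le K\sqrt{\frac{vs\log(e/s)}k}+K\,\frac{v\log(e/s)}k.$$

**C.3** (Talagrand, 2014, Chapter 5): If the points of a finite set $T\subset[-1,1]^n$ are at mutual Euclidean distances at least $a$, then
$$E\max_{v\in T}\sum_i\sigma_iv^i\ge c\min\{a\sqrt{\log|T|},\,a^2\}.$$

**C.4** (Loeper, 2006; Santambrogio, 2015, Section 5.5): If $Y$ and $Y'$ have densities at most $2$ on $[0,1]^2$, then for every smooth $\varphi$,
$$|E\varphi(Y)-E\varphi(Y')|^2\le2\,E\|Y-Y'\|^2\int_{[0,1]^2}\|\nabla\varphi\|^2.$$

**C.5** (Sudakov-Fernique inequality): If centered Gaussian vectors satisfy $E(G_a-G_b)^2\ge E(G'_a-G'_b)^2$ for all $a,b$, then $E\max_aG_a\ge E\max_aG'_a$.

## 4. CONVERGENCE ANALYSIS

The first step is a comparison of the kind used by Wainwright (2019). Put

$$\varepsilon_t(z)=r_t(z)+\gamma V^*(y_t(z))-Q^*(z),$$

$$A_k=\sum_{t=1}^k\lambda_{kt}\varepsilon_t,\qquad \lambda_{kt}=\alpha_t\prod_{s=t+1}^k(1-\alpha_s).$$

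Each $\varepsilon_t(z)$ has mean zero. Let $\omega$ be the modulus of continuity of $Q^*$, and put $\varpi=\omega((1+F)\delta)$.

**Lemma 1:** Suppose $|A_k|\le\bar A_k$ at all grid pairs. Define $b_0=\Re/(1-\gamma)$ and $b_k=(1-(1-\gamma)\alpha_k)b_{k-1}+\gamma\alpha_k\bar A_{k-1}$. Then

$$e_k\le\bar A_k+b_k+\varpi/(1-\gamma).\tag{5}$$

**Proof:** By B.1 and the definition of $\delta$, the maximum of $Q^*([y],u)$ over $u\in U([y])\cap H$ is within $\varpi$ of $V^*(y)$. On grid pairs, $T_k=Q_k-Q^*-A_k$ satisfies

$$T_k(z)=(1-\alpha_k)T_{k-1}(z)+\gamma\alpha_k(V_{k-1}-V^*)(y_k(z)).$$

Here $|V_{k-1}-V^*|\le\max|T_{k-1}|+\bar A_{k-1}+\varpi$. Induction gives $\max|T_k|\le b_k+\gamma\varpi/(1-\gamma)$. Passing from $[z]$ to $z$ adds at most $\varpi$. **Q.E.D.**

**Theorem 2:** Assume A.1 and use the bisection simulator. For almost every sequence of seeds, and simultaneously for all problems on $S$ that satisfy B.1-B.3,

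$$\lim_{k\to\infty,\ \delta\to0}\ \sup\{e_k:\text{grids of mesh at most }\delta\}=0.$$

**Proof:** Let $\nu_0$ be Lebesgue measure on the seed space, and let $\nu_k$ be $(1-\alpha_k)\nu_{k-1}$ plus a mass $\alpha_k$ at $\xi_k$. By A.1, almost surely $\nu_k(B)\to\nu_0(B)$ for every box with rational corners. Approximating boxes from inside and outside on a finite lattice gives

$$\Delta_k=\sup_{\text{boxes }B}|\nu_k(B)-\nu_0(B)|\to0.$$

Let $V$ be continuous on $S$, with modulus $\omega_V$. On each $B_C$ with $C\in\mathcal C_j$, the function $V\circ\Phi_\mu$ is within $\omega_V(D_j)$ of one of its values. Hence, for every $\mu$,

$$\Big|\int V\circ\Phi_\mu\,d(\nu_k-\nu_0)\Big|\le\inf_j\big\{2\omega_V(D_j)+2^j\Delta_k\sup|V|\big\}.\tag{6}$$

The right side does not involve $\mu$ and tends to zero.

Now $A_k(z)$ is the sum of two such integrals, one for $\gamma V^*$ on $S$ and one for the identity on $[-\Re,\Re]$. So Lemma 1 applies with a sequence $\bar A_k\to0$ that is the same for all grids. Since $\sum\alpha_k=\infty$, also $b_k\to0$, and (5) finishes the proof. **Q.E.D.**

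From now on $S=[0,1]^d$. Let $\mathcal M$ be a finite set of probability measures on $S$, with means $m(\mu)$. A *coupling* is a random family $Y=(Y(\mu))_{\mu\in\mathcal M}$ with $Y(\mu)\sim\mu$. For independent copies $Y_1,\dots,Y_k$, define

$$\Gamma_i=E\max_{\mu\in\mathcal M}\Big|\frac1k\sum_{t=1}^kY_t^i(\mu)-m^i(\mu)\Big|,\qquad\Gamma=\sum_{i=1}^d\Gamma_i.$$

This error in the means controls every Lipschitz value function.

**Lemma 2:** For 1-Lipschitz functions $\varphi_1,\dots,\varphi_k$ and $V$, both

$$E\max_\mu\frac1k\sum_t\sigma_t\varphi_t(Y_t(\mu))\quad\text{and}\quad E\max_\mu\Big|\frac1k\sum_tV(Y_t(\mu))-\int V\,d\mu\Big|$$

are at most $K(\Gamma+k^{-1/2})$.

**Proof:** By C.1, the first quantity is at most $\sqrt2\sum_iE\max_\mu|k^{-1}\sum_t\sigma_tY_t^i(\mu)|$. Centering $Y_t^i(\mu)$ changes the $i$th expectation by at most $k^{-1/2}$. After centering, it is at most $2\Gamma_i$ by desymmetrization.

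For the second quantity, adjoin a point mass to $\mathcal M$. Its deviation is zero, so $\Gamma$ is unchanged, and the largest absolute deviation is at most the sum of the two one-sided maxima. Symmetrize each of these and apply the first bound. **Q.E.D.**

Let $\eta$ be the empirical law of $\xi_1,\dots,\xi_k$ minus Lebesgue measure. The next estimate is uniform in $\mu$, and it improves when the cells are few or light.

**Lemma 3:** Let $j<J$ and $2^J\le k$. There is a random variable $W_j$ with $EW_j^2\le K$ such that, for all $\mu\in\mathcal M$ and all $\mathcal F\subset\mathcal C_j$,

$$\sum_{C\in\mathcal F}|\eta(\psi_C)|\le W_j\sqrt{2^j/k}\;\Pi(\mathcal F)^{1/3},\tag{7}$$

where

$$\Pi(\mathcal F)=2^{-j}|\mathcal F|\sum_{C\in\mathcal F}\max\{\mu(C),2^{-J}\}.$$

**Proof:** Fix $0\le l\le j$ and put $h=2^{j-l}$. Let $\mathcal A_l$ consist of the sets $\bigcup_{C\in\mathcal F}\{\psi_C>\tau\}$ with $\mu\in\mathcal M$, $|\mathcal F|\le h$ and $0<\tau<1$. By right continuity in $\tau$, rational $\tau$ suffice in all suprema below.

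First count the subsets that $\mathcal A_l$ cuts from $n$ given points.

- There are at most $(e2^l)^h$ choices of $\mathcal F$.
- At level $i<j$, a fixed $\mathcal F$ has at most $h_i=\min\{2^i,h\}$ ancestors. A box holding $n_C$ points can be cut in at most $n_C+1$ ways. Since $\sum n_C\le n$, the inequality of the means leaves at most $(1+n/h_i)^{h_i}$ possibilities at that level.
- Each $\{\psi_C>\tau\}$ is a slab of $B_C$ bounded by two cuts. This gives at most $(1+n/h)^{2h}$ further possibilities.

The $l$ levels $i\ge j-l$ contribute $lh\log(1+n/h)$ to the logarithm of the count. The earlier levels contribute at most $\sum_{s\ge1}h2^{-s}(s+\log(1+n/h))$. So the logarithm of the count is at most

$$h(l+3)\big(1+\log(1+n/h)\big).$$

If $n\ge h$ points are shattered, then $\log(1+t)\le\sqrt t$ gives $n\log2\le2(l+3)\sqrt{nh}$. Thus $\mathcal A_l$ has VC dimension at most $9h(l+3)^2$.

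For $0\le r\le J-j+l$, let $T_{lr}$ be the supremum of $|\eta(A)|$ over the sets $A\in\mathcal A_l$ of volume at most $2^{-r}$. In this range $h/k\le2^{-r}$, so C.2 gives

$$(ET_{lr}^2)^{1/2}\le K\sqrt{2^j/k}\;2^{-(l+r)/2}(l+3)^2(r+1).$$

By Minkowski's inequality, $W_j=4\sqrt{k/2^j}\sum_{l,r}2^{(l+r)/3}T_{lr}$ satisfies $EW_j^2\le K$.

Given $\mu$ and a nonempty $\mathcal F$, take the largest $l$ with $|\mathcal F|\le2^{j-l}$. Then take the largest admissible $r$ with $\sum_{C\in\mathcal F}\mu(C)\le2^{-r}$. These choices give $2^{-l-r}\le4\Pi(\mathcal F)$.

Split $\mathcal F$ according to the sign of $\eta(\psi_C)$ and use $\psi_C=\int_0^11\{\psi_C>\tau\}\,d\tau$. As the boxes are disjoint, the left side of (7) is at most $2T_{lr}$. This proves (7). **Q.E.D.**

**Theorem 3:** If $|\mathcal M|\le N$, the coupling $Y(\mu)=\Phi_\mu(\xi)$ satisfies $\Gamma\le K\rho_d(k,N)$.

**Proof:** Put $J=\lfloor\log_2\Lambda\rfloor$. Then $\|\Phi_\mu-X_J\|\le K\Lambda^{-1/d}$, and hence

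$$E\max_\mu\|\eta(\Phi_\mu-X_J)\|\le K\Lambda^{-1/d}\sqrt{\Lambda/k}\le K\rho_d(k,N).$$

The first inequality is trivial if $\Lambda=k$, and follows from Hoeffding's inequality if $\Lambda=\log N$. Also $E\|\eta(X_0)\|\le Kk^{-1/2}$. By (4), it remains to bound $E\max_\mu\sum_{j<J}I_j$, where

$$I_j=2^{-j/d}\sum_{C\in\mathcal C_j}|a_C|\,|\eta(\psi_C)|.$$

Since $\Pi(\mathcal C_j)\le2$, inequality (7) gives $I_j\le KW_j2^{j(1/2-1/d)}k^{-1/2}$. Summing over $j$ proves the theorem for $d\ne2$.

Now let $d=2$. The same summation would give $Jk^{-1/2}$. It can be improved because a measure cannot be both spread out and unevenly split at every level. For $C\in\mathcal C_j$, put $\chi(C)=\sqrt{2^{-j}\mu(C)}$, and extend $\chi$ additively to families of cells. Then

$$\chi(C0)+\chi(C1)=\chi(C)\,\frac{\sqrt{1-2a_C}+\sqrt{1+2a_C}}2\le\chi(C)\Big(1-\frac{a_C^2}2\Big).$$

Since $\chi(S)=1$, telescoping gives, for every $\mu$,

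$$\sum_j\beta_j\le2,\qquad\text{where }\ \beta_j=\sum_{C\in\mathcal C_j}a_C^2\,\chi(C).\tag{8}$$

Fix $j<J$. The cells with $\mu(C)<2^{-J}$ form a family with $\Pi\le2^{j-J}$. Sort the remaining cells into the classes

$$\mathcal F_n=\{C:4^n\le2^j\mu(C)<4^{n+1}\},\qquad n\in\mathbb Z.$$

Every $\mathcal F\subset\mathcal F_n$ has $\chi(\mathcal F)\ge2^{n-j}|\mathcal F|$, and therefore $\Pi(\mathcal F)\le4\chi(\mathcal F)^2$. Moreover $|\mathcal F_n|\le2^j\min\{1,4^{-n}\}$, so $\chi(\mathcal F_n)\le2^{1-|n|}$. The cells of $\mathcal F_n$ with $|a_C|>t$ thus have total weight $\chi$ at most $\min\{2^{1-|n|},\beta_j/t^2\}$.

Apply (7) to these cells and integrate over $t$. The identity $\int_0^\infty\min\{b,\beta/t^2\}^{2/3}dt=4b^{1/6}\beta^{1/2}$ gives

$$\sum_{C\in\mathcal F_n}|a_C|\,|\eta(\psi_C)|\le KW_j\sqrt{2^j/k}\;2^{-|n|/6}\sqrt{\beta_j}.$$

Summing over $n$ and adding the light cells,

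$$I_j\le Kk^{-1/2}W_j\big(\sqrt{\beta_j}+2^{(j-J)/3}\big).$$

By (8) and the Cauchy-Schwarz inequality, $\sum_{j<J}I_j\le Kk^{-1/2}(\sum_{j<J}W_j^2)^{1/2}$ for every $\mu$. The right side has expectation at most $K\sqrt{J/k}$. **Q.E.D.**

**Theorem 4:** For all $k\ge1$ and $N\ge3$, there is a set $\mathcal M$ of at most $N-1$ measures, with all $m^i(\mu)\ge1/4$, such that every coupling satisfies $\Gamma\ge c\rho_d(k,N)$.

**Proof:** Lebesgue measure is always included in $\mathcal M$. It gives $\Gamma\ge ck^{-1/2}$, which settles the case $d=1$ and the case of bounded $\Lambda$. It now suffices to prove $\Gamma\ge c\rho_d(k,N)-Kk^{-1/2}$ for $d\ge2$ and large $\Lambda$.

Divide $S$ into $n^d$ equal cubes, with $n\ge2$ chosen below. Every measure used will give mass $n^{-d}$ to each cube, so its coordinate means are at least $1/4$.

*Case $d\ge3$.* Take $n=\lfloor(\Lambda/100)^{1/d}\rfloor$. In each cube, mark the two points at distance $1/(4n)$ from the center along the first axis. Distinct marked points are at least $1/(2n)$ apart. A *selection* picks one marked point in each cube and defines the uniform measure on the picked points.

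By Hoeffding's inequality and greedy packing, there are at least $\exp(n^d/8)$ selections, any two of which differ in at least a quarter of the cubes. Let $\mathcal M'$ be the set of their measures, and let $\mathcal M$ be $\mathcal M'$ together with Lebesgue measure. Then $|\mathcal M|\le2^{n^d}+1\le N-1$.

Distinct $\mu,\mu'\in\mathcal M'$ are at total variation distance at least $1/4$. So $P\{Y(\mu)\ne Y(\mu')\}\ge1/4$ under any coupling. With probability at least $1-4^{n^d}e^{-k/32}\ge1/2$, every such pair has $Y_t(\mu)\ne Y_t(\mu')$ for at least $k/8$ values of $t$.

Give each index $t$ and marked point $y$ an independent sign $\sigma'_{ty}$. The function $\varphi_t(y)=\sigma'_{ty}/(4n)$ is 1-Lipschitz on the marked points, so it has a 1-Lipschitz extension. Given the samples,

$$\sum_t\sigma_t\varphi_t(Y_t(\mu))=\frac1{4n}\sum_{t,y}\sigma_t\sigma'_{ty}\,1\{Y_t(\mu)=y\}.$$

The products $\sigma_t\sigma'_{ty}$ are independent signs. On the event above, the vectors of indicators for different $\mu\in\mathcal M'$ are at least $\sqrt k/2$ apart. As $n^d\le k$, C.3 shows that the expected maximum of the left side is at least $cn^{-1}\sqrt{kn^d}$. Lemma 2, applied conditionally on $\sigma'$, yields

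$$K(\Gamma+k^{-1/2})\ge c\,n^{d/2-1}k^{-1/2}\ge c\,\rho_d(k,N).$$

*Case $d=2$.* Take $n=\lfloor\Lambda^{1/28}\rfloor$ and subdivide $S$ further into small squares of side $1/(2n^2)$. Pair each small square $I$ in the left half of a large square with $I+\tau$, where $\tau=(1/(2n),0)$. A selection picks one square from each of the $2n^4$ pairs and defines the measure of density $2$ on the picked squares.

Let $\mathcal M$ consist of all these measures and Lebesgue measure. Then $\ell=\log|\mathcal M|\le2\Lambda^{1/7}$, so $|\mathcal M|\le N-1$ for large $\Lambda$.

The sums are first replaced by Gaussian vectors, using Lindeberg's method with a smoothed maximum as in Chatterjee (2005). Let $G^1,G^2$ be independent centered Gaussian vectors indexed by $\mathcal M$, with the covariances of $Y^1$ and $Y^2$. Then $E\|G^i\|_\infty^3\le K\ell^{3/2}$.

The function $v\mapsto\ell^{-1}\log\sum_\mu e^{\ell v_\mu}$ exceeds $\max_\mu v_\mu$ by at most one. Its third derivative in a direction $v'$ is $\ell^2$ times a third central moment of the entries of $v'$, so it is bounded by $8\ell^2\|v'\|_\infty^3$.

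Exchange the summands $k^{-1/2}(Y_t^i-m^i)$, one at a time, for independent copies of $k^{-1/2}G^i$. The first two moments match, so Taylor's formula gives

$$\sqrt k\,\Gamma_i\ge E\max_\mu G^i(\mu)-1-K\ell^{7/2}k^{-1/2}\ge E\max_\mu G^i(\mu)-K.$$

Put $G(\mu)=G^1(\mu)+G^2(\mu)+\zeta\cdot m(\mu)$, where $\zeta$ is an independent standard Gaussian vector in $\mathbb R^2$. Then

$$\sqrt k\,\Gamma\ge E\max_\mu G(\mu)-K,\qquad E(G(\mu)-G(\mu'))^2=E\|Y(\mu)-Y(\mu')\|^2.\tag{9}$$

Next $G$ is compared with a field that does not depend on the coupling. With independent standard Gaussian coefficients, let

$$\Theta(y)=\sum_{a\in\{1,\dots,n^2\}^2}\frac{\zeta_a\cos(2\pi a\cdot y)+\zeta'_a\sin(2\pi a\cdot y)}{\sqrt2\,\pi\|a\|}.$$

The functions multiplying the coefficients have orthonormal gradients in $L^2(S)$. Applying C.4 to their linear combinations gives

$$E\Big(\int\Theta\,d\mu-\int\Theta\,d\mu'\Big)^2\le2E\|Y(\mu)-Y(\mu')\|^2.$$

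Now use C.5 and select the better square in each pair. This gives

$$\sqrt2\,E\max_\mu G(\mu)\ge E\max_\mu\int\Theta\,d\mu\ge\sum_{\text{pairs}}E\Big|\int_I\Theta-\int_{I+\tau}\Theta\Big|.\tag{10}$$

With $\operatorname{sinc}t=(\sin t)/t$, each difference in (10) is a centered Gaussian variable of variance

$$|I|^2\sum_a\frac{2\sin^2(\pi a_1/2n)}{\pi^2\|a\|^2}\operatorname{sinc}^2\Big(\frac{\pi a_1}{2n^2}\Big)\operatorname{sinc}^2\Big(\frac{\pi a_2}{2n^2}\Big).$$

Each sinc is at least $2/\pi$, and $\sum_{a_2\le a_1}\|a\|^{-2}\ge1/(2a_1)$. The squared sines sum to $n$ over each block of $2n$ consecutive values of $a_1$. The variance is therefore at least

$$c|I|^2\sum_{b\le n/2}\frac1b\ge c|I|^2\log n.$$

The squares $I$ have total area $1/2$, so (10) is at least $c\sqrt{\log n}$. By (9), $\sqrt k\,\Gamma\ge c\sqrt{\log2\Lambda}-K$. **Q.E.D.**

These two theorems determine the optimal rate for Q-Learning.

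**Theorem 5:** Let $S=[0,1]^d$, $k\ge1$ and $N\ge3$.

(a) Assume B.1-B.3 and $\gamma L(1+F)<1$. Use the bisection simulator and $\alpha_t=1/(1+(1-\gamma)t)$. On every grid whose pairs have at most $N$ distinct laws $P_z$,

$$Ee_k\le K\big(\rho_d(k,N)+\delta\big).$$

Here $K$ depends only on $d,\gamma,\Re,L,M,F,O$, and not on the decision space.

(b) For every $\gamma\in(0,1)$, there are a system with at most $N$ decisions and at most $N$ distinct laws $P_z$, and $d$ deterministic reward functions, with the following properties. Assumptions B.1-B.3 hold with $\Re=2$, $L=1$, $M=4$ and $F=O=0$. For every grid with $H=U$, every simulator of the transitions and all deterministic learning rates in $[0,1]$, at least one of the $d$ rewards gives

$$Ee_k\ge c\gamma\,\rho_d(k,N)-\delta.$$

**Proof:** (a) Apply Theorem 3 and Lemma 2 to the Lipschitz function $V^*$. Apply Theorem 3 with $d=1$ to the rewards, where the number of laws does not matter. Writing $\rho(t)=\rho_d(t,N)$, this gives

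$$E\max_z\Big|\sum_{t\le n}\varepsilon_t(z)\Big|\le Kn\rho(n)\le Kk\rho(k),\qquad n\le k,\tag{11}$$

where the maximum is over grid pairs.

The weights $\lambda_{kt}$ increase in $t$, because $1/\alpha_{t+1}-1/\alpha_t\le1$. Summation by parts writes $A_k$ as a combination of the sums $\sum_{t=s}^k\varepsilon_t$, with nonnegative coefficients of total $\alpha_k$. By (11), $\bar A_k=\max_z|A_k(z)|$ satisfies $E\bar A_k\le K\rho(k)$.

With $\alpha_0=1$, one has $1-(1-\gamma)\alpha_k=\alpha_k/\alpha_{k-1}$. Hence

$$b_k=\alpha_k\Big(b_0+\gamma\sum_{t<k}\bar A_t\Big).$$

Since $\sqrt t\,\rho(t)$ is nondecreasing, $\sum_{t\le k}\rho(t)\le2k\rho(k)$, and so $Eb_k\le K\rho(k)$. Finally $\varpi\le K\delta$, and (5) proves (a).

(b) Take $\mathcal M$ from Theorem 4 and let $w$ be uniform on $S$. For each $\mu\in\mathcal M$, choose a Borel map $u_\mu:S\to S$ with $u_\mu(w)\sim\mu$. Let $U(x)=U$ consist of these maps and the zero map $o$, with the supremum distance. Put

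$$f(x,u,w)=u(w),\qquad g_i(x,u)=x^i+1\{u=o\},\qquad i=1,\dots,d.$$

Since $\|u_\mu-o\|\ge1/4$, the stated constants are valid.

Fix $i$. Then $V^*(y)-y^i$ is constant, so

$$Q^*(x,u_\mu)-Q^*(x,o)=-1+\gamma m^i(\mu).$$

Let $s_t=1-\prod_{n\le t}(1-\alpha_n)$. By induction, $o$ maximizes $Q_t(x,\cdot)$ at every grid state, and $V_t(y)=s_t[y]^i+c_t$ with deterministic $c_t$. Indeed, the bonus of one exceeds the oscillation of $\gamma V_{t-1}$, so $o$ receives the largest target in (2).

Fix a grid state $x$. Put $Y_t(\mu)=y_t(x,u_\mu)$, $\theta_t=\gamma\lambda_{kt}s_{t-1}$ and $\theta=\sum_t\theta_t$. By (2),

$$Q_k(x,u_\mu)-Q_k(x,o)=-s_k+\sum_t\theta_t\big([Y_t(\mu)]^i-[0]^i\big).$$

Subtract the optimal difference and remove the rounding, which costs at most $2\delta$. For every $\mu$,

$$\Big|1-s_k-(\gamma-\theta)m^i(\mu)+\sum_t\theta_t\big(Y_t^i(\mu)-m^i(\mu)\big)\Big|\le2(e_k+\delta).\tag{12}$$

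Write $\bar e=Ee_k+\delta$. Taking expectations in (12) bounds its deterministic part by $2\bar e$ in absolute value. Comparing the decision $o$ at the states $(0,\dots,0)$ and $(1,\dots,1)$ gives $1-s_k\le2\bar e$. Since $m^i(\mu)\ge1/4$, it follows that

$$\gamma-\theta\le16\bar e,\qquad E\max_\mu\Big|\sum_t\theta_t\big(Y_t^i(\mu)-m^i(\mu)\big)\Big|\le4\bar e.$$

The last expectation is unchanged by cyclic shifts of $(\theta_1,\dots,\theta_k)$. Averaging over the shifts and using convexity gives $\theta\Gamma_i\le4\bar e$. As $\Gamma_i\le1$, this yields $\gamma\Gamma_i\le20\bar e$.

The coupling $Y$ is the same for all $i$. By Theorem 4, some $i$ has $\Gamma_i\ge c\rho_d(k,N)$. **Q.E.D.**

## 5. DISCUSSIONS

When the grid is unrestricted, $\Lambda=k$, and the optimal rates are $k^{-1/2}$, $\sqrt{\log k/k}$ and $k^{-1/d}$. These are the classical rates for an empirical measure in transport distance (Dudley, 1969; Ajtai *et al.*, 1984). There the measure is fixed and the supremum runs over Lipschitz functions. Here the functions are just the coordinates, and the supremum runs over measures.

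For unrestricted grids, one system gives the lower bound for all $k$. Each measure in Theorem 4 gives the uniform mass to each of $n^d$ cubes, so $u_\mu$ can be chosen within $\sqrt d/n$ of the identity. The union of all these decision sets is then compact. The proof of Theorem 5(b) applies whenever $H$ contains the finite set belonging to $k$.

The lower bound requires the same transition simulator for the $d$ rewards, and some such restriction is necessary. A simulator that knew $V^*$ could draw $V^*(y)$ by inversion from a common seed and reach $k^{-1/2}$ in every dimension. The lower bound also assumes independent, identically distributed sweeps, so it does not cover quasi-random sequences.

The simulator (3) needs the cell probabilities of the model, as other inversion methods do, while the learner sees only samples. It reproduces the laws of the reward and of the next state separately, which is all that (2) requires. If their joint law is wanted, $\Phi$ can be applied on $S\times[-\Re,\Re]$, and Theorem 2 holds with the same proof.

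The rates count sweeps, each of which still visits every grid pair, and the dependence on $\gamma$ has not been optimized. On-line Q-Learning is outside these results, because a real system offers no choice of coupling.

## REFERENCES

Ajtai, M., J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica*, **vol. 4**, pp. 259-264.

Blackwell, D. and L.E. Dubins (1983). An extension of Skorohod's almost sure representation theorem. *Proc. Amer. Math. Soc.*, **vol. 89**, pp. 691-692.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Dudley, R.M. (1969). The speed of mean Glivenko-Cantelli convergence. *Ann. Math. Statist.*, **vol. 40**, pp. 40-50.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, **vol. 37**, pp. 503-522.

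Jain, R. and P. Varaiya (2006). Simulation-based uniform value function estimates of Markov decision processes. *SIAM J. Control Optim.*, **vol. 45**, pp. 1633-1656.

Jiang, G., H.-Q. Gao, C.-P. Wu and G. Cybenko (1999). Convergence analysis of discretization procedure in Q-learning. *14th IFAC World Congress*, Beijing.

Kara, A.D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Machine Learning Research*, **vol. 24**.

Li, G., C. Cai, Y. Chen, Y. Wei and Y. Chi (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, **vol. 72**, pp. 222-236.

Loeper, G. (2006). Uniqueness of the solution to the Vlasov-Poisson system with bounded density. *J. Math. Pures Appl.*, **vol. 86**, pp. 68-79.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, pp. 3-17.

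Ng, A.Y. and M. Jordan (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *Uncertainty in Artificial Intelligence*, pp. 406-415.

Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.

Shah, D. and Q. Xie (2018). Q-learning with nearest neighbors. arXiv:1802.03900.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Thrun, S. and A. Schwartz (1993). Issues in using function approximation for reinforcement learning. *Proc. 1993 Connectionist Models Summer School*.

Wainwright, M.J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Watkins, C.J.C.H. (1989). *Learning from Delayed Rewards*. Ph.D. thesis, Cambridge University.

Zhao, P. and L. Lai (2023). Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
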